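# A short proof of the failure of Newton's method with line search for strictly convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Jarre and Toint showed by two separate constructions that Newton's method, with a Wolfe line search or with an exact line search, can converge to a non-stationary point of a twice continuously differentiable strictly convex function of two variables. We derive both results from a single function, whose second derivative and Newton iterates are given in closed form. With exact line searches, the method fails from an explicit starting point. With suitably chosen steps satisfying the strong Wolfe conditions, it fails from an open set of starting points. One parameter of the function adapts it to any given Wolfe constants $0<c_1<c_2<1$.

**Keywords** Newton's method · Exact line search · Wolfe conditions · Strict convexity · Counterexample

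**Mathematics Subject Classification** Primary 90C25; Secondary 49M15

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and strictly convex, and suppose that $f$ has a minimizer. Wherever the Hessian is nonsingular and the gradient is nonzero, the Newton direction points downhill. One might therefore expect a good line search to lead the iterates to the minimizer. Jarre and Toint [5] disproved this with two examples in the plane, one for the Wolfe conditions and one for exact line searches. This note gives a shorter, self-contained proof of both results.

The geometry is that of [5]. The function is separable, and the iterates zigzag across a line on which the Hessian is singular, along directions that become orthogonal to the gradient. The simplification comes from placing the iterates on a quartic curve in advance. The values that the first and second derivatives must then take at the iterates are those of two polynomials. We add to the second polynomial a nonnegative self-similar term that vanishes at the iterates, and adjust two constants so that the first derivative is also correct at every iterate. Convexity and smoothness can be read off from the resulting formula.

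## 2 Known results on false convergence

We first fix the terminology, following [8, Chapter 3]. At a point $x$ with positive definite Hessian, Newton's method with line search takes a step $s=\alpha\Delta x$, where $\alpha>0$ and
$$\Delta x:=-\nabla^2 f(x)^{-1}\nabla f(x).$$
The line search is *exact* if $\alpha$ minimizes $f(x+\alpha\Delta x)$. For constants $0<c_1<c_2<1$, the *strong Wolfe conditions* are

1. $f(x+s)\le f(x)+c_1\nabla f(x)^Ts$,
2. $|\nabla f(x+s)^Ts|\le c_2\,|\nabla f(x)^Ts|$.

They imply the ordinary Wolfe conditions used in [5], whose second inequality is $\nabla f(x+s)^Ts\ge c_2\nabla f(x)^Ts$.

If $f$ has a minimizer and its Hessian is positive definite everywhere, both kinds of line search give convergence to the minimizer; see [5, Sect. 2]. Byrd, Marazzi and Nocedal [2] gave conditions that exclude convergence to a non-stationary point with singular Hessian. Mascarenhas [7] showed, without imposing convexity, that such false convergence can occur. Among later counterexamples, Bolte and Pauwels [1] treat the continuous Newton flow for convex functions, and Diao [4] treats BFGS-type methods for nonconvex functions with arbitrary Wolfe constants.

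The closest work is [5]. Its first example integrates a series of hat functions and verifies the Wolfe conditions by interval estimates. It covers $c_1\le0.4$, $c_2\ge0.7$ for one starting point, and $c_1\le 0.3$, $c_2\ge0.8$ for an open set of starting points. Its second example bounds an implicitly defined sequence of exact line search iterates, and then corrects the Hessian at each iterate with a separate B-spline.

From [5] we take the geometry described above, the idea of combining a self-similar second derivative with a higher power, and the continuity argument for the first step. Prescribing self-similar iterates and fitting a function to them afterwards is also an established technique; see Powell [9], Dai [3] and Mascarenhas [6]. No result of these papers is used in our proof of the following statement.

**Theorem.** *Let $0<c_1<c_2<1$. There is a twice continuously differentiable, strictly convex function $f:\mathbb R^2\to\mathbb R$, with a unique minimizer and with positive definite Hessian wherever $x_1\neq0$, that has the following properties.*

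*(a) For every starting point in some nonempty open set, step lengths satisfying the strong Wolfe conditions can be chosen so that Newton's method converges to a non-stationary point.*

*(b) For some starting point, Newton's method with exact line search converges to a non-stationary point.*

*In both cases all iterates have $x_1\ne0$, and all Newton directions are well-defined descent directions.*

## 3 A self-similar example

Fix $q\in(0,1)$ with $q^7>c_1/c_2$; this inequality is needed only for part (a). For $k=0,1,2,\dots$ put
$$u_k:=(-q)^k,\qquad v_k:=1+\beta u_k^4,\qquad\text{where }\ \beta:=\frac{1+q}{1-q^4}>1 .$$

**The function.** Let
$$w(t):=\sin^2\!\big(\pi\log_q|t|\big)\quad(t\neq0),\qquad w(0):=0,\qquad I_n:=\int_0^1t^n\,w(t)\,dt>0 .$$
Then $w(u_k)=0$ and $w(u_k\tau)=w(\tau)$ for all $\tau$. The substitution $t=u_k\tau$ therefore gives
$$\int_0^{u_k}t^n\,w(t)\,dt=I_n\,u_k^{n+1}\qquad(n=2,6).\tag{1}$$
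Define $g:\mathbb R\to\mathbb R$ by $g(0)=g'(0)=0$ and
$$g''(t)=t^6+\Big(\frac{t^2}{I_2}+\Big(\beta-\frac17\Big)\frac{t^6}{I_6}\Big)\,w(t),\tag{2}$$
and let
$$f(x):=g(x_1)+\frac{q^3}{2}\,x_2^2 .$$

The right-hand side of (2) is even, and positive for $t\ne0$. It is continuous, also at $t=0$, because $w$ is bounded. Hence $g$ is even and $g'$ is strictly increasing. It follows that $f$ is twice continuously differentiable and strictly convex, that its unique minimizer and only stationary point is the origin, and that its Hessian is positive definite for $x_1\neq0$. By (1) and $w(u_k)=0$,
$$g'(u_k)=\tfrac17u_k^7+u_k^3+\big(\beta-\tfrac17\big)u_k^7=u_k^3v_k,\qquad g''(u_k)=u_k^6 .\tag{3}$$

**The iterates.** For a parameter $\lambda>0$ consider the points
$$x^{(k)}:=\begin{bmatrix}u_k\\ \lambda v_k\end{bmatrix}.\tag{4}$$
They converge to the non-stationary point $\bar x=[0,\lambda]^T$. By (3), the gradient, Hessian and Newton direction at $x^{(k)}$ are
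$$\nabla f(x^{(k)})=v_k\begin{bmatrix}u_k^3\\ q^3\lambda\end{bmatrix},\qquad
\nabla^2f(x^{(k)})=\begin{bmatrix}u_k^6&0\\0&q^3\end{bmatrix},\qquad
\Delta x^{(k)}=-\frac{v_k}{u_k^3}\begin{bmatrix}1\\ \lambda u_k^3\end{bmatrix}.$$
The choice of $\beta$ gives $\delta_k:=v_k-v_{k+1}=(1+q)u_k^4>0$, and so
$$s^{(k)}:=x^{(k+1)}-x^{(k)}=-(1+q)\,u_k\begin{bmatrix}1\\ \lambda u_k^3\end{bmatrix}=\frac{\delta_k}{v_k}\,\Delta x^{(k)} .$$
Thus, for every $\lambda>0$, Newton's method with step lengths $\alpha_k=\delta_k/v_k$ generates the sequence (4). Since $u_{k+1}^3=-q^3u_k^3$, the slopes at the two ends of a step are
$$\nabla f(x^{(k)})^Ts^{(k)}=-(1+q^3\lambda^2)\,v_k\delta_k,\qquad
\nabla f(x^{(k+1)})^Ts^{(k)}=q^3(1-\lambda^2)\,v_{k+1}\delta_k .\tag{5}$$

## 4 Using Wolfe and exact line searches

**Wolfe line searches.** We have $g(u_{k+1})<g(u_k)$, because $g$ increases with $|t|$. Also $q^4v_k<v_{k+1}<v_k$. Therefore
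$$f(x^{(k)})-f(x^{(k+1)})>q^3\lambda^2\,\frac{v_k+v_{k+1}}2\,\delta_k>q^7\lambda^2\,v_k\delta_k .$$
Write $\theta:=\lambda^2/(1+\lambda^2)$, which ranges over $(0,1)$. From (5) and $q^3(1+\lambda^2)<1+q^3\lambda^2<1+\lambda^2$ we obtain, for all $k$,
$$\frac{f(x^{(k)})-f(x^{(k+1)})}{|\nabla f(x^{(k)})^Ts^{(k)}|}>q^7\theta,\qquad
\frac{|\nabla f(x^{(k+1)})^Ts^{(k)}|}{|\nabla f(x^{(k)})^Ts^{(k)}|}\le\frac{|1-\lambda^2|}{1+\lambda^2}=|2\theta-1| .\tag{6}$$
Hence every step of (4) satisfies both strong Wolfe conditions strictly whenever $\lambda$ lies in the open set
$$\Lambda:=\{\lambda>0\ \mid\ q^7\theta>c_1,\ \ |2\theta-1|<c_2\}.$$
This set is nonempty: the value $\theta=\max\{\tfrac12,c_2\}$ qualifies, since $q^7c_2>c_1$ and $2c_2-1<c_2$.

Fix $\lambda\in\Lambda$ and start from a point $z$ near $x^{(0)}$. The Newton direction at $z$ depends continuously on $z$ and has a negative first component. Choose the positive step length that makes the first coordinate equal to $u_1$, and write the new point as $[u_1,\mu(z)v_1]^T$. The step and the number $\mu(z)$ are continuous in $z$, and at $z=x^{(0)}$ they equal $s^{(0)}$ and $\lambda$. So, for all $z$ in a neighborhood of $x^{(0)}$, this step satisfies the strong Wolfe conditions and $\mu(z)\in\Lambda$. From there, follow (4) with $\mu(z)$ in place of $\lambda$. All steps satisfy the strong Wolfe conditions, and the limit $[0,\mu(z)]^T$ is not stationary. This proves (a).

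**Exact line searches.** Take $\lambda=1$. The second slope in (5) is then zero. By strict convexity, $x^{(k+1)}$ is the unique minimizer of $f$ on the line through $x^{(k)}$ with direction $\Delta x^{(k)}$. Newton's method with exact line search, started at $[1,1+\beta]^T$, therefore generates (4) and converges to $[0,1]^T$, where the gradient is $[0,q^3]^T\neq0$. This proves (b). ∎

**Remarks.** Part (b) holds for every $q\in(0,1)$. For instance, $q=\frac12$ gives the iterates $[1,\frac{13}5]^T$, $[-\frac12,\frac{11}{10}]^T$, $[\frac14,\frac{161}{160}]^T,\dots$

By (6) with $\theta=\frac12$, the exact steps themselves satisfy the strong Wolfe conditions whenever $c_1\le q^7/2$. For $q=0.97$ this includes all $c_1\le0.4$. The Wolfe conditions become weaker as $c_1$ decreases or $c_2$ increases, so this one function, with the open set obtained for $(c_1,c_2)=(0.4,0.7)$, covers all the constants considered in [5].

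The limiting behavior is the same as in [5]. The Hessian at $\bar x$ is singular, and the normalized Newton directions accumulate at $\pm[1,0]^T$, both orthogonal to $\nabla f(\bar x)$. Also as in [5], part (a) relies on a particular choice among the admissible step lengths, and part (b) on a particular starting point. We do not address the questions raised there of whether exact line searches can fail from general starting points, or whether the Hessian can be made singular at $\bar x$ only.
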